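# Kernel-based policy evaluation at rates set by the spectrum of the Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the value function of a $\gamma$-discounted Markov reward process over a reproducing kernel Hilbert space, given $n$ independent stationary transitions. The bound of Duan, Wang and Wainwright for the kernel least-squares temporal difference (LSTD) estimate charges the squared horizon $H^2=(1-\gamma)^{-2}$ to each of the $k$ directions being estimated. We show that $kH^2$ can be replaced by $h_1^2+\dots+h_k^2$, where $H=h_1\ge h_2\ge\cdots$ is determined by the spectrum of the symmetrized transition operator. This needs no reversibility, no bound on the kernel eigenfunctions, and no relation between the kernel and the chain. The rate is attained by a preconditioned temporal difference iteration followed by spectral truncation. It is minimax optimal over problems with the two spectra prescribed, and kernel LSTD can miss it by a power of $H$ for every choice of its regularization parameter. The same estimator reduces the sample size needed for the known fast rate from $H^2D^2$ to $HD$ times a logarithm, where $D$ is the effective dimension. Combined with a lower bound for noiseless problems, this determines the minimax risk under polynomial eigenvalue decay at every sample size, up to a logarithmic factor in the noiseless term.

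## 1 Introduction

Policy evaluation asks for the expected discounted reward collected from each state of a Markov chain whose transition law is seen only through samples. It is a subroutine of many reinforcement learning methods. On a large or continuous state space the value function must be approximated, and a reproducing kernel Hilbert space (RKHS) is a flexible and tractable class for this purpose.

The problem differs from regression because errors propagate through the Bellman equation. They can be amplified by as much as the effective horizon $H=(1-\gamma)^{-1}$, but the amplification depends on the direction. A function that barely changes along the chain feels the full horizon, while one that decorrelates in a single step does not. This paper determines how these directions add up in a non-parametric problem, and studies how many samples are needed before the resulting rates apply.

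### 1.1 Related work and contributions

**Related work.** The closest work is that of Duan, Wang and Wainwright [6], whose setting we adopt. Their Theorem 1, recalled in Section 2.2, gives a slow and a fast rate for regularized kernel LSTD. The fast rate requires bounded eigenfunctions and a large sample. They prove it optimal when the transition operator is unrestricted, and leave open the problem of making the bounds reflect the mixing of the chain.

Duan and Wainwright [5] extend that analysis to trajectory data, where the mixing time measures the cost of dependence. Other non-parametric guarantees include those of Farahmand et al. [7] under entropy conditions, Berthier et al. [2] under source conditions, and Zou et al. [23] under a bound on the transition density. Mou [15] exploits ellipticity when the chain is a discretized diffusion. None of these gives a rate in terms of the spectrum of a general chain.

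More is known for a fixed finite-dimensional space. Mou et al. [16] and Li, Lan and Pananjady [12] obtain instance-dependent trace formulas for the statistical error. Liu and Olshevsky [13] and Kobeissi and Berthier [10] use a spectral gap to reduce the dependence on $H$. For tabular problems with a generative model, Li et al. [11] obtain optimal guarantees over the full range of sample sizes.

Several of our tools are borrowed. The relation between temporal difference (TD) learning and the Dirichlet form appears in [17, 13]. Preconditioning a linear system by its symmetric part is classical [22], and matrix gains for TD appear in [4]. We use two-phase step sizes as in [20], control TD noise by the current error as in [3], expand the error as in [1], and adapt a covariance argument from [8]. The Walsh kernels in our lower bounds follow [6].

**Contributions.** Let $\mu_j$ be the kernel eigenvalues, $R$ the radius of the target, and $\bar\sigma^2$ a bound on the conditional second moment of the Bellman residual. We associate with the chain a *horizon spectrum* $H=h_1\ge h_2\ge\cdots$, and show that the squared error is governed by

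$$\Psi_n:=\inf_{k\ge0}\Big\{R^2\mu_{k+1}+\frac{\bar\sigma^2}{n}\sum_{j=1}^k h_j^2\Big\}.\tag{1}$$

The horizon dependence in [6] corresponds to the extreme case $h_j\equiv H$.

- For every bounded kernel and every chain, an estimator that knows neither spectrum attains $\Psi_n$, up to an additive term of order $(\log n)/n$ (Theorem 1(b) and Corollary 1).
- A matching lower bound holds for arbitrary pairs of spectra, with no regularity condition on their decay (Theorem 2(a) and Corollary 3). Kernel LSTD does not attain it (Proposition 1).
- The fast rate of [6] holds once $n$ is nearly linear, rather than quadratic, in the product of the horizon and the effective dimension (Theorem 1(a)). A lower bound for deterministic chains shows that a condition of this kind is necessary (Theorem 2(b)).

### 1.2 Organization and notation

Section 2 describes the problem and the estimator. Section 3 states the results, Section 4 proves the two theorems, and Section 5 lists open questions. The appendices contain the remaining proofs.

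The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. Unsubscripted norms and inner products are those of the RKHS, or the induced operator norm. We write $(u\otimes v)z=\langle v,z\rangle u$ and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. Throughout, $n\ge3$.

## 2 Background and problem set-up

### 2.1 Problem formulation

A Markov reward process (MRP) consists of a transition kernel $P$ on a space $\mathcal X$, a known reward $r$, and a discount $\gamma\in(0,1)$. Its value function is $V^*=\sum_{t\ge0}\gamma^tP^tr$. Let $\pi$ be any stationary distribution and $\|\cdot\|_\pi$ the $L^2(\pi)$-norm. We observe $n$ independent copies of $(X,X')$, where $X\sim\pi$ and $X'\sim P(\cdot\mid X)$.

Let $\mathbb H$ be a separable RKHS containing $r$, with measurable kernel $\mathcal K$ satisfying $\sup_x\mathcal K(x,x)\le b^2$. Put $\Phi_x=\mathcal K(\cdot,x)$. The operator $\Sigma=\mathbb E[\Phi_X\otimes\Phi_X]$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

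As in [6], the target is a projected fixed point $\theta^*\in\mathbb H$. It is characterized by

$$\mathbb E[f(X)\,\nu(X,X')]=0\quad\text{for all }f\in\mathbb H,\qquad \nu(x,x'):=r(x)+\gamma\theta^*(x')-\theta^*(x).\tag{2}$$

We do not assume that $\theta^*=V^*$. Write $g^*=\theta^*-r$ and fix a radius

$$R\ge\max\{\|g^*\|,\ 2\|\theta^*\|_\infty/b\}.\tag{3}$$

The noise is measured by $\sigma^2=\mathbb E[\nu^2]$ and $\sigma_\infty^2=\operatorname{ess\,sup}\mathbb E[\nu^2\mid X]$. Since $|\nu|\le2bR$, we always have $\sigma\le\sigma_\infty\le2bR$.

### 2.2 Kernel LSTD and its known guarantees

Kernel LSTD with parameter $\lambda>0$ returns a solution $\theta$ of

$$\frac1n\sum_{i=1}^n\big\{r(x_i)+\gamma\theta(x_i')-\theta(x_i)\big\}\Phi_{x_i}=\lambda(\theta-r).$$

For $\delta>0$ define

$$D(\delta)=\sum_j\min\{\mu_j/\delta^2,1\},\qquad d(\delta)=\#\{j:\mu_j>\delta^2\}\le D(\delta).$$

For $s>0$, let $\delta_n(s)$ be the smallest positive solution of

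$$s^2H^2D(\delta)/n\le R^2\delta^2.\tag{4}$$

Theorem 1 of [6] (arXiv version) gives two bounds on the squared error of a suitably tuned kernel LSTD estimate. Each holds with probability $1-2\exp(-cn\delta_n^2/(H^2b^2))$. The *slow rate* $R^2\delta_n^2(bR)$ holds for all $n$. The *fast rate* $R^2\delta_n^2(\kappa\sigma)$ requires eigenfunctions bounded by $\kappa$, and a sample size condition which, by equality in (4), reads

$$n\ge200^2\,\kappa^2H^2D^2(\delta_n).\tag{5}$$

In this paper $\kappa\in(0,\infty]$ denotes any number such that

$$\langle\Phi_x,(\Sigma+\delta^2I)^{-1}\Phi_x\rangle\le\kappa^2D(\delta)\quad\text{for all }x\in\mathcal X,\ \delta>0.\tag{6}$$

The left side is the leverage function of kernel regression [19]. Under the Mercer expansion assumed in [6] it equals $\sum_j\mu_j\phi_j^2(x)/(\mu_j+\delta^2)$, so an eigenfunction bound implies (6). The value $\kappa=\infty$ imposes no assumption.

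### 2.3 Preconditioned and truncated temporal differences

By stationarity,

$$\rho^2(f):=\mathbb E[f(X)^2-\gamma f(X)f(X')]=(1-\gamma)\|f\|_\pi^2+\frac\gamma2\,\mathbb E\big[(f(X)-f(X'))^2\big].\tag{7}$$

The second expression is a sum of squares, so its empirical version is positive semidefinite and can serve as a preconditioner.

Fix $\delta\in(0,b]$ and set

$$\lambda=\delta^2/H,\qquad \ell=\log(eb^2/\lambda),\qquad N=\lfloor n/3\rfloor.$$

The estimate $\hat\theta_\delta$ is computed in three steps.

1. *Preconditioning.* From a first block of $N$ pairs $(\tilde x_i,\tilde x_i')$, form
$$\hat\Sigma=\frac1N\sum_i\Phi_{\tilde x_i}^{\otimes2},\qquad M=(1-\gamma)\hat\Sigma+\frac{\gamma}{2N}\sum_i(\Phi_{\tilde x_i}-\Phi_{\tilde x_i'})^{\otimes2}+\lambda I.$$

2. *Iteration.* Let $g_0=0$ and $a_t=1/\max\{N/\ell,\,t-N\}$. Using $2N$ further pairs $(x_t,x_t')$, compute
$$g_t=g_{t-1}+4a_tM^{-1}\Big\{\big[\gamma(r+g_{t-1})(x_t')-g_{t-1}(x_t)\big]\Phi_{x_t}-\lambda g_{t-1}\Big\}.\tag{8}$$

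3. *Truncation.* Let $\hat\Pi$ be the orthogonal projection in $\mathbb H$ onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\delta^2$. Clip the values of $\hat\Pi g_{2N}$ to $[-bR,bR]$ and add $r$.

For $\delta>b$ we set $\hat\theta_\delta=r$, whose squared error is at most $b^2R^2\le R^2\delta^2$. The iterates lie in the span of the observed representers, so the estimate can be computed from kernel matrices in $O(n^3)$ operations.

The estimator uses two scales. The ridge parameter must be as small as $\delta^2/H$ to control the bias in slow directions. Such a small ridge also fits many fast directions that are not worth estimating, and truncating at level $\delta^2$ removes their variance.

## 3 Main results

### 3.1 Non-asymptotic upper bounds

#### 3.1.1 The horizon spectrum

Define

$$h_j=\sup_{F\subset L^2(\pi),\ \dim F=j}\ \ \inf_{f\in F\setminus\{0\}}\frac{\|f\|_\pi^2}{\rho^2(f)},\tag{9}$$

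with $h_j=0$ when $j>\dim L^2(\pi)$. For all other $j$ we have $h_j=(1-\gamma\lambda_j)^{-1}\in[1/2,H]$, where $\lambda_j$ is the $j$-th max–min value of $(P+P^*)/2$. No compactness is required.

Constant functions give $h_1=H$. If the symmetrized chain has spectral gap $1/\tau$ with $\tau\ge1$, then $h_2\asymp\min\{H,\tau\}$. The later terms record how many slow directions the chain has at each time scale.

#### 3.1.2 Statement of the bounds

Abbreviate $D=D(\delta)$ and $d=d(\delta)$, and put

$$\zeta=\min\{\kappa\sigma,\sigma_\infty\},\qquad L=\max\big\{1,\ H\min\{\kappa^2D,\ b^2/\delta^2\}\big\}.$$

When $\kappa=\infty$, each minimum is read as its second entry.

**Theorem 1 (Upper bounds).** *There are universal constants $c_0,c_1$ such that the following hold for any $\delta\in(0,b]$ with $n\ge c_0L\ell$.*

*(a) Fast rate:*
$$\mathbb E\|\hat\theta_\delta-\theta^*\|_\pi^2\le c_1\Big\{R^2\delta^2+\frac{\zeta^2H^2D}{n}\Big\}.\tag{10}$$

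*(b) Spectral rate: if in addition $n\ge c_0L\min\{D,H\ell\}$, then*
$$\mathbb E\|\hat\theta_\delta-\theta^*\|_\pi^2\le c_1\Big\{R^2\delta^2+\frac{\sigma_\infty^2}{n}\sum_{j=1}^{d}h_j^2\Big\}.\tag{11}$$

*(c) Deviations: let $p\ge2$ and $n\ge c_0pL\ell$. With probability at least $1-2e^{-p}$, the squared error is at most the right side of (10) plus*
$$c_1p\,(H^2\sigma_\infty^2+Hb^2R^2)/n.$$
*If also $n\ge LD$, the same holds with (11) in place of (10).*

The proof is in Section 4.1.

At $\delta=\delta_n(\kappa\sigma)$, part (a) gives the fast rate of [6] with (5) replaced by $n\gtrsim(1+\kappa^2HD)\ell$. Part (b) replaces $H^2D$ by $\sum_{j\le d}h_j^2$. When $\kappa^2D\ge1$, its extra condition follows from $n\gtrsim\kappa^2HD^2$, which is weaker than (5) by a factor $H$.

In part (c) one may take $p=cn\delta^2/(b^2H\max\{H,\ell\})$ whenever this is at least 2, at a cost of $O(R^2\delta^2)$. This is the confidence level of [6] when $H\ge\ell$. Otherwise the exponent is smaller by a factor of at most $\ell$.

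### 3.2 Some consequences

#### 3.2.1 An oracle inequality for arbitrary kernels and chains

The parameter $\delta$ can be chosen without knowing either spectrum. Let $\hat d$ be the rank of $\hat\Pi$, and let $\hat h_j$ be the $j$-th max–min value of

$$Q:=M^{-1/2}(\hat\Sigma+\lambda I)M^{-1/2}.$$

The quantity $\hat{\mathsf V}(\delta):=\sum_{j\le\hat d}\hat h_j^2$ depends only on the first block of data.

Let $\delta_0^2=c_0H^2b^2(\log n)/n$. Given $\bar\sigma\ge\sigma_\infty$, choose $\hat\delta$ to minimize $R^2\delta^2+\bar\sigma^2\hat{\mathsf V}(\delta)/n$ over the grid $\{b,b/2,b/4,\dots\}\cap[\delta_0,b]$. Return $\hat\theta=\hat\theta_{\hat\delta}$, or $\hat\theta=r$ if the grid is empty.

**Corollary 1.** *In the setting of Section 2.1, for every $n$,*
$$\mathbb E\|\hat\theta-\theta^*\|_\pi^2\lesssim\Psi_n+\frac{H^2b^2R^2\log n}{n}.$$

See Section 4.1.3 for the proof. The choice $\bar\sigma=2bR$ is always allowed, and taking $k=d(\delta_n(bR))$ in (1) then gives $\Psi_n\le5R^2\delta_n^2(bR)$. So the leading term never exceeds a constant multiple of the slow rate of [6].

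It can be much smaller. Take $R=\bar\sigma=1$, $\mu_j=j^{-2\alpha}$ with $\alpha>1/2$, and $h_j\asymp\max\{1,Hj^{-\beta}\}$. For $n\ge H^2$, with constants depending on $(\alpha,\beta)$,

$$\Psi_n\asymp n^{-\frac{2\alpha}{2\alpha+1}}+\begin{cases}(H^2/n)^{\frac{2\alpha}{2\alpha+1-2\beta}},&0\le\beta<1/2,\\[2pt] H^2/n,&\beta>1/2.\end{cases}$$

The bound of [6] is $(H^2/n)^{2\alpha/(2\alpha+1)}$ for every $\beta$. All these chains have $h_2\asymp H$, so replacing $H$ by the inverse spectral gap would not improve its order.

#### 3.2.2 Polynomial decay at all sample sizes

**Corollary 2.** *Suppose that $\mu_j\le j^{-2\alpha}$ with $\alpha>1/2$, that $\kappa<\infty$, and that $\sigma\le\bar\sigma$. For every $n$, a suitable $\delta$ gives*

$$\mathbb E\|\hat\theta_\delta-\theta^*\|_\pi^2\le c\,R^2\bigg\{\Big(\frac{H^2\bar\sigma^2}{R^2n}\Big)^{\frac{2\alpha}{2\alpha+1}}+\Big(\frac{H\log n}{n}\Big)^{2\alpha}\bigg\},\tag{12}$$

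*where $c$ depends only on $(\alpha,\kappa,b)$.*

*Proof.* Let $\delta^2$ be the expression in braces with $\log n$ replaced by $C\log n$, where $C\ge1$. The case $\delta>b$ is immediate, so assume $\delta\le b$.

Comparison with an integral gives $D\le\frac{2\alpha}{2\alpha-1}\delta^{-1/\alpha}$. Hence $L\le c'H\delta^{-1/\alpha}\le c'n/(C\log n)$ and $\ell\le\log(eb^2n^{2\alpha})\le c'\log n$, where $c'$ depends only on $(\alpha,\kappa,b)$. For large $C$, Theorem 1(a) applies. Its second term is at most a constant times $\bar\sigma^2H^2\delta^{-1/\alpha}/n\le R^2\delta^2$. ∎

Consider the hard scaling of [6], in which $R\asymp\sigma^2\asymp H$ and $\mu_j=j^{-2\alpha}$. Condition (5) then requires $n\gtrsim H^{4\alpha/(2\alpha-1)}$. For the two polynomial kernels simulated there, this means $n\gtrsim H^4$ and $n\gtrsim H^{12}$. The first term of (12) already dominates when $n\ge H\log^2n$.

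### 3.3 Kernel LSTD does not attain the spectral rate

A sharper analysis of kernel LSTD could not have produced Corollary 1.

**Proposition 1.** *Fix $\gamma\in[1/2,1)$ and $\alpha>1/2$. For each large $n$ there is an instance with $\mu_j\le j^{-2\alpha}$, $\kappa=1$, $R=3$, $\sigma_\infty\le1$, and $h_j=1$ for $j\ge2$, with the following property. With probability tending to one, every kernel LSTD solution $\theta$, for every $\lambda>0$, satisfies*
$$\|\theta-\theta^*\|_\pi^2\ge\tfrac1{20}\,H^{\frac1{2\alpha+1}}\,n^{-\frac{2\alpha}{2\alpha+1}}.$$

The proof is in Appendix B. On the same instances, Corollary 1 gives risk $\lesssim n^{-2\alpha/(2\alpha+1)}$ for large $n$, with no factor depending on $H$.

### 3.4 Minimax lower bounds

#### 3.4.1 Families of MRPs

Fix $\gamma\in[1/2,1)$ and two non-increasing sequences. The first, $(\bar\mu_j)$, is positive and summable. The second, $(\bar h_j)$, has $\bar h_1=H$ and $\bar h_j\ge2$. Put $b^2=9\sum_j\bar\mu_j$, and fix $R>0$ and $0\le\bar\sigma\le bR$.

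A family of MRPs is *valid* if its members share the state space, kernel, reward and discount, and each member satisfies the following:

- $\sup_x\mathcal K(x,x)\le b^2$, and (6) holds with $\kappa=3$;
- $r$ and $\theta^*=V^*$ belong to $\mathbb H$, condition (3) holds, and $\sigma_\infty\le\bar\sigma$;
- $\mu_j\le\bar\mu_j$ and $h_j\le\bar h_j$ for all $j$.

The minimax risk of a family is $\inf_{\hat\theta}\sup\mathbb E\|\hat\theta-\theta^*\|_\pi^2$, where the estimator knows the family. Let $\mathfrak R_n$ be the supremum of this risk over valid families.

#### 3.4.2 Statement of the bounds

**Theorem 2 (Lower bounds).**

*(a) For every integer $1\le k\le4n/H$, there is a valid family of reversible chains witnessing*
$$\mathfrak R_n\gtrsim\min\Big\{R^2\bar\mu_k,\ \frac{\bar\sigma^2}{n}\sum_{j=1}^k\bar h_j^2\Big\}.$$

*(b) If $\bar h_j\equiv H$, then for every $n$ and every $\bar\sigma\in[0,bR]$,*
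$$\mathfrak R_n\gtrsim R^2\,\bar\mu_{\lceil4n/H\rceil}.$$
*This is witnessed by two deterministic chains, and a kernel with eigenvalues exactly $\bar\mu_j$ and eigenfunctions bounded by 3.*

The proof is in Section 4.2. The fast rate tends to zero with $\sigma$, whereas the bound in part (b) does not. So no estimator attains the fast rate at all sample sizes.

**Corollary 3.** *(i) Let $\bar\Psi_n$ be the quantity (1) for the sequences $(\bar\mu_j)$ and $(\bar h_j)$. If $\bar\Psi_n\ge H^2b^2R^2(\log n)/n$, then $\mathfrak R_n\asymp\bar\Psi_n$.*

*(ii) If $\bar\mu_j=j^{-2\alpha}$ and $\bar h_j\equiv H$, then for every $n$,*
$$\mathfrak R_n\ge c_\alpha R^2\min\bigg\{1,\ \Big(\frac{H^2\bar\sigma^2}{R^2n}\Big)^{\frac{2\alpha}{2\alpha+1}}+\Big(\frac Hn\Big)^{2\alpha}\bigg\}.$$
*The reverse inequality holds with another constant and with $H\log n$ in place of $H$ in the last term.*

*Proof.* The upper bounds follow from Corollaries 1 and 2 and from the trivial estimate $r$.

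(i) Put $\mathsf V_k=\sum_{j\le k}\bar h_j^2$ and $k_0=\lfloor4n/H\rfloor$. Since $\bar\Psi_n\le b^2R^2$, the hypothesis forces $k_0\ge1$. Let $k$ be the least positive integer with $R^2\bar\mu_{k+1}\le\bar\sigma^2\mathsf V_k/n$.

If $k>k_0$, or no such $k$ exists, then $\bar\Psi_n\le2R^2\bar\mu_{k_0+1}<Hb^2R^2/n$, because $\bar\mu_j\le b^2/(9j)$. This contradicts the hypothesis, so $k\le k_0$. Evaluating (1) at $k$ and at $k-1$ gives $\bar\Psi_n\le2\min\{\bar\sigma^2\mathsf V_k/n,\ R^2\bar\mu_k\}$. Now apply Theorem 2(a).

(ii) Theorem 2(b) gives the term $\min\{1,(H/n)^{2\alpha}\}$. Let $k_*=(R^2n/(H^2\bar\sigma^2))^{1/(2\alpha+1)}$. If $n<H$ or $k_*>4n/H$, that term suffices. Otherwise apply Theorem 2(a) with $k=\max\{1,\lfloor k_*\rfloor\}$. ∎

## 4 Proofs

### 4.1 Proof of Theorem 1

We first show that $M$ is a good preconditioner. We then analyze the iteration in the coordinates defined by $M$, and finally account for the truncation. The four lemmas below are proved in Appendix A.

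#### 4.1.1 Building blocks

Let $S$ be the self-adjoint operator on $\mathbb H$ with $\langle f,Sf\rangle=\rho^2(f)$. A subscript $\lambda$ on an operator denotes addition of $\lambda I$. By (7),

$$H^{-1}(\Sigma+\delta^2I)\preceq S_\lambda\preceq2\Sigma_\lambda,\qquad\text{and hence}\qquad\sup_x\langle\Phi_x,S_\lambda^{-1}\Phi_x\rangle\le L.\tag{13}$$

Note also that $1\le L\le e^\ell$.

**Lemma 1.** *The event*
$$\mathcal E=\big\{\tfrac12S_\lambda\preceq M\preceq\tfrac32S_\lambda\big\}\cap\big\{\tfrac12\Sigma_\lambda\preceq\hat\Sigma_\lambda\preceq\tfrac32\Sigma_\lambda\big\}$$
*satisfies $\mathbb P(\mathcal E^c)\le48L\exp(-N/(35L))$.*

In Lemmas 2–4 we fix a first block in $\mathcal E$, and expectations are over the remaining data. Define

$$z_t=M^{1/2}(g_t-g^*),\quad u_t=M^{-1/2}\Phi_{x_t},\quad v_t=M^{-1/2}(\Phi_{x_t}-\gamma\Phi_{x_t'}),\quad\nu_t=\nu(x_t,x_t').$$

We drop the index $t$ for a generic copy. Set

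$$B=\mathbb E[u\otimes v]+\lambda M^{-1},\qquad\Xi_t=\mathbb E[u\otimes v]-u_t\otimes v_t,\qquad q=-\lambda M^{-1/2}g^*.$$

The square bracket in (8) equals $\nu_t-\langle v_t,z_{t-1}\rangle$. Therefore

$$z_t=(I-4a_tB)z_{t-1}+4a_t\,(q+\nu_tu_t+\Xi_tz_{t-1}),\tag{14}$$

where $\mathbb E[\nu u]=0$ by (2). With $\Gamma_{s,t}=\prod_{i=s+1}^t(I-4a_iB)$, this unrolls to

$$z_t=\Gamma_{0,t}z_0+4\sum_{s=1}^ta_s\Gamma_{s,t}q+\underbrace{4\sum_{s=1}^ta_s\Gamma_{s,t}\nu_su_s}_{y_t}+\underbrace{4\sum_{s=1}^ta_s\Gamma_{s,t}\Xi_sz_{s-1}}_{e_t}.\tag{15}$$

Finally let $G=\Sigma^{1/2}\hat\Pi M^{-1/2}$, so that $\|Gz_t\|=\|\hat\Pi(g_t-g^*)\|_\pi$.

**Lemma 2.** *The following hold on $\mathcal E$.*

*(i) We have $\|u\|^2\le2L$, $\|v\|^2\le8L$, and $\mathbb E\langle v,z\rangle^2\le4\|z\|^2$ for all $z$. Moreover, $\|I-4aB\|\le(1-a)^2$ for $0\le a\le1/(192L)$.*

*(ii) We have $\mathbb E[\nu^2\|u\|^2]\le2H\zeta^2D$, $\ \mathbb E[u\otimes u]\preceq2Q$, $\ G^*G\preceq2Q$, and $\|Q\|\le3H$.*

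*(iii) We have $\|g^*-\hat\Pi g^*\|_\pi^2\le6R^2\delta^2$, $\ \hat d\le d$, and $\hat{\mathsf V}(\delta)\le36\sum_{j\le d}h_j^2$.*

**Lemma 3.** *Put $\beta_2=0$, and $\beta_p=p(H\sigma_\infty^2+b^2R^2)$ for $p>2$. If $p\ge2$ and $pL\ell/n$ is below a small universal constant, then*

$$\|Gy_{2N}\|_{L^p}^2\lesssim\frac{\min\{H^2\zeta^2D,\ \sigma_\infty^2\hat{\mathsf V}(\delta)\}+H\beta_p}{n},\tag{16}$$

$$\|z_{2N}-y_{2N}\|_{L^p}^2\lesssim\lambda R^2+\frac{pL}{n}\cdot\frac{H\zeta^2D+\beta_p}{n}.\tag{17}$$

**Lemma 4.** *If $HL\ell/n$ is below a small universal constant, then*
$$\mathbb E\|Gz_{2N}\|^2\lesssim R^2\delta^2+\sigma_\infty^2\hat{\mathsf V}(\delta)/n.$$

#### 4.1.2 Combining the bounds

Since $\|g^*\|_\infty\le bR$, clipping cannot increase the error, and it keeps the squared error below $4b^2R^2$. If $n\ge c_0pL\ell$ with $p\ge1$ and $c_0$ large, Lemma 1 gives $\mathbb P(\mathcal E^c)\le e^{-p\ell}$. As $e^{-\ell}\le\delta^2/b^2$, the event $\mathcal E^c$ contributes at most $4R^2\delta^2$ to the risk.

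On $\mathcal E$, Lemma 2 gives $\|G\|^2\le6H$ and

$$\|\hat\theta_\delta-\theta^*\|_\pi\le\|Gz_{2N}\|+\sqrt6\,R\delta.\tag{18}$$

Lemma 3 then yields, conditionally on the first block,

$$\big(\mathbb E\|\hat\theta_\delta-\theta^*\|_\pi^p\big)^{2/p}\lesssim R^2\delta^2+\frac{\min\{H^2\zeta^2D,\ \sigma_\infty^2\sum_{j\le d}h_j^2\}}{n}+\frac{H\beta_p}{n}+\frac{pL}{n}\cdot\frac{H^2\zeta^2D}{n}.\tag{19}$$

The last term is at most $H^2\zeta^2D/n$. When $n\ge LD$, it is also at most $pH^2\sigma_\infty^2/n$.

Part (a) is the case $p=2$.

For part (b), suppose first that $n\ge c_0LD$. If $d\ge1$, the last term of (19) with $p=2$ is absorbed by the spectral sum, because $h_1=H$. If $d=0$, then $G=0$ and (18) suffices. If instead $n\ge c_0HL\ell$, combine (18) with Lemma 4 and Lemma 2(iii).

Part (c) follows from (19), Markov's inequality in the form $\mathbb P(Z>e\|Z\|_{L^p})\le e^{-p}$, and $\mathbb P(\mathcal E^c)\le e^{-p}$. ∎

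#### 4.1.3 Proof of Corollary 1

If the grid is empty, the squared error is at most $b^2R^2\le R^2\delta_0^2$. Otherwise each grid point has $HL\le n/(c_0\log n)$ and $\ell\le\log n$, so Lemma 4 applies to it.

The event $\mathcal E$ at the smallest grid point implies $\mathcal E$ at all the others. Its complement contributes $O(R^2\delta_0^2)$ to the risk.

On this event we may apply (18) and Lemma 4 at $\hat\delta$, since $\hat\delta$ depends only on the first block. By the definition of $\hat\delta$ and Lemma 2(iii), the conditional risk is at most a constant times

$$R^2\delta^2+\frac{\bar\sigma^2}{n}\sum_{j\le d(\delta)}h_j^2$$

for every grid point $\delta$. Given $k$, choose a grid point with $1\le\delta^2/\max\{\mu_{k+1},\delta_0^2\}\le4$. Then $d(\delta)\le k$, and the claim follows. ∎

### 4.2 Proof of Theorem 2

Both parts use the following two-point fact. Suppose two sampling distributions are within total variation distance $1/2$ and correspond to parameters $\pm g$ in a Hilbert space. Then the average of the two squared-error risks of any estimator is at least $\|g\|^2/2$. To see this, integrate $\frac12(\|z-g\|^2+\|z+g\|^2)\ge\|g\|^2$ against the minimum of the two distributions.

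#### 4.2.1 Chains with a prescribed horizon spectrum

We prove part (a), and may assume $\bar\sigma>0$. Let $K=2^m$ be the largest power of two not exceeding $k$. States are pairs $(y,s)\in\{\pm1\}^m\times\{\pm1\}$. Let $W_1,\dots,W_K$ be the Walsh functions of $y$. Take

$$\mathcal K\big((y,s),(\tilde y,\tilde s)\big)=\tfrac23\Big\{\sum_{j\le K}\bar\mu_jW_j(y)W_j(\tilde y)+\bar\mu_{K+1}s\tilde s\Big\},\qquad r(y,s)=\tau s,\qquad\tau=\bar\sigma/4.$$

**The chain on $y$.** Define $1=p_0\ge\dots\ge p_m>0$ by $(1-\gamma p_l)^{-1}=\bar h_{2^l}$. The kernel $P_0$ draws $J\in\{0,\dots,m\}$ with $\mathbb P(J\ge l)=p_l$. It keeps the first $J$ bits of $y$ and redraws the others uniformly.

Let $\chi_1,\dots,\chi_K$ be the orthonormal Haar basis. The function $\chi_1=1$ has level 0. For $l\ge1$, the functions of level $l$ have indices $2^{l-1}<j\le2^l$ and the form
$$2^{(l-1)/2}\,\mathbf 1\{(y_1,\dots,y_{l-1})=w\}\,y_l.$$
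If $l(j)$ denotes the level of $\chi_j$, then $P_0\chi_j=p_{l(j)}\chi_j$.

Write $\tilde h_j=\bar h_{2^{l(j)}}$. Since $j\le2^{l(j)}\le2j-1$, we have $\bar h_{2j}\le\bar h_{2j-1}\le\tilde h_j\le\bar h_j$. Together with $\tilde h_j\ge2$ and $2K>k$, this gives

$$\tilde{\mathsf V}:=\sum_{j\le K}(\tilde h_j-1)^2\ge\frac18\sum_{j\le k}\bar h_j^2.\tag{20}$$

**The family.** For $\omega\in\{\pm1\}^K$ let $f_\omega=\varepsilon\sum_j\omega_j\chi_j$, where

$$\varepsilon^2=\min\Big\{\frac1{256n},\ \frac{R^2\bar\mu_K}{24\tau^2\tilde{\mathsf V}}\Big\}.$$

As $K\le4n/H$, we have $\varepsilon\sqrt{KH}\le1/8$. Functions of the same level have disjoint supports, so
$$\|f_\omega\|_\infty\le\varepsilon\sum_{l=0}^m2^{l/2}\le4\varepsilon\sqrt K\le1/2.$$

The kernel $P_\omega$ draws $y'\sim P_0(\cdot\mid y)$ and then a sign $s'$ with mean $f_\omega(y')$. The distribution $\pi_\omega$ with density $1+sf_\omega(y)\in[\frac12,\frac32]$ relative to the uniform law is stationary. The value function is $r+g_\omega$, where

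$$g_\omega=\tau\sum_{t\ge1}\gamma^tP_0^tf_\omega=\tau\varepsilon\sum_{j\le K}\omega_j(\tilde h_j-1)\chi_j.$$

**Validity.** There are four points to check.

*Horizon spectrum.* On $L^2(\pi_\omega)$, the operator $P_\omega$ is the orthogonal projection onto functions of $y$, followed by $P_0$. It is self-adjoint, with eigenvalues $p_{l(j)}$ and 0. Thus $h_j=\tilde h_j\le\bar h_j$ for $j\le K$, and $h_j\le1$ afterwards.

*Kernel.* Clearly $\mathcal K(x,x)\le b^2$. The covariance operator lies between $\frac12$ and $\frac32$ times its value under the uniform law. So $\bar\mu_j/3\le\mu_j\le\bar\mu_j$ for $j\le K+1$, and the other eigenvalues vanish. The left side of (6) is at most
$$\sum_{j\le K+1}\frac{2\bar\mu_j/3}{\bar\mu_j/3+\delta^2}\le2D(\delta).$$

*Radius.* We have $\|g_\omega\|^2\le3\tau^2\varepsilon^2\tilde{\mathsf V}/(2\bar\mu_K)\le R^2/16$. Hence $\|r+g_\omega\|_\infty\le\tau+bR/4\le bR/2$.

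*Noise.* The residual $\nu$ is $\gamma$ times the conditionally centered value of $\tau s'+g_\omega(y')$. The level-$l$ part of $g_\omega$ is bounded by $\tau\varepsilon2^{l/2}\bar h_{2^l}$. It changes in one step with probability at most $1-p_l\le1/\bar h_{2^l}$. Minkowski's inequality gives
$$\sigma_\infty\le\tau+\sum_{l=0}^m2\tau\varepsilon2^{l/2}\bar h_{2^l}^{1/2}\le\tau\big(1+8\varepsilon\sqrt{KH}\big)\le\bar\sigma.$$

**The risk.** We use Assouad's argument. The law of $(y,y')$ does not depend on $\omega$. Given $(y,y')$, the signs $s,s'$ are independent with means $f_\omega(y)$ and $f_\omega(y')$. The Kullback–Leibler divergence between signs with means $\eta,\eta'\in[-\frac12,\frac12]$ is at most $\frac43(\eta-\eta')^2$.

If $\omega$ and $\omega'$ differ in one coordinate, the divergence between the two sample laws is therefore at most $2n\cdot\frac43\cdot4\varepsilon^2\le1/24$. By Pinsker's inequality, their total variation distance is below $1/2$.

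The loss under $\pi_\omega$ is at least half the loss under the uniform law. By Bessel's inequality, the latter is at least the sum of the squared errors in the coefficients of $\chi_1,\dots,\chi_K$. Average over $\omega$ and apply the two-point fact to each coefficient. The minimax risk is then at least

$$\tfrac14\tau^2\varepsilon^2\tilde{\mathsf V}=\tfrac14\min\Big\{\frac{\tau^2\tilde{\mathsf V}}{256n},\ \frac{R^2\bar\mu_K}{24}\Big\}.$$

Part (a) follows from (20) and $\bar\mu_K\ge\bar\mu_k$. ∎

#### 4.2.2 Two deterministic chains

We now prove part (b). Let $m=\lceil H\rceil$. Let $K\ge1$ be the smallest power of two with $K\ge2n/H$, so that $K\le\lceil4n/H\rceil$. Put $A=[0,1/K)$.

A state consists of a position $y\in[0,1)$, a clock $t\in\{0,\dots,m-1\}$, and a tape $s=(s_0,s_1,\dots)$ of signs. Let $\pi$ be the uniform product measure.

For $\omega\in\{\pm1\}$, the chain $P_\omega$ keeps $y$ fixed and advances the clock modulo $m$. The tape changes only when $y\in A$ and $t=m-1$, in which case it becomes $(\omega s_1,s_2,s_3,\dots)$. Both chains preserve $\pi$.

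With reward $r=\varepsilon s_0\mathbf 1\{t=0,\,y\in A\}$, the value function is $r+\omega g$, where

$$g=\varepsilon\,\mathbf 1_A(y)\,\varphi(t,s),\qquad\varphi(t,s)=\sum_{i\ge1}\gamma^{mi-t}s_i.$$

The dynamics are deterministic, so $\nu\equiv0$.

**The kernel.** Direct summation gives $\|\varphi\|_\infty=\gamma/(1-\gamma^m)$ and $\|\varphi\|_\pi^2=\gamma^2/(m(1-\gamma^2))$. We have $\gamma^m\le1/e$ and $m(1-\gamma^2)\le(2-\gamma)(1+\gamma)\le9/4$. Hence $\|\varphi\|_\infty\le3\|\varphi\|_\pi$.

Let $W_1,W_2,\dots$ be the Walsh functions on $[0,1)$ in their usual order, so that $\mathbf 1_A$ lies in the span of the first $K$. For $j\le K$ put $\phi_j=W_j(y)\varphi/\|\varphi\|_\pi$. Let $(\phi_j)_{j>K}$ enumerate the functions $s_0W_i(y)\psi_l(t)$. Here $\psi_1,\dots,\psi_m$ is the real orthonormal Fourier basis on the clock, which is bounded by $\sqrt2$.

Since $\varphi$ does not involve $s_0$, the functions $\phi_j$ are orthonormal. They are bounded by 3. So $\mathcal K(x,\tilde x)=\sum_j\bar\mu_j\phi_j(x)\phi_j(\tilde x)$ has all the required properties. The reward is a finite combination of the $\phi_j$, and $g$ lies in the span of $\phi_1,\dots,\phi_K$.

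Choose $\varepsilon$ so that $\|g\|=R/6$. Then $\varepsilon\gamma\le\|g\|_\infty\le bR/6$, which gives $\|r+\omega g\|_\infty\le bR/2$. The family is therefore valid.

**The risk.** The two chains make the same transition outside a set of $\pi$-measure $1/(Km)$. So the two sample laws are within total variation distance $n/(Km)\le1/2$. By the two-point fact, the minimax risk is at least
$$\tfrac12\|g\|_\pi^2\ge\tfrac12\bar\mu_K\|g\|^2\ge R^2\bar\mu_{\lceil4n/H\rceil}/72.\qquad∎$$

## 5 Discussion

The difficulty of kernel-based policy evaluation is described by two sequences. The kernel eigenvalues determine how many directions must be estimated, and the horizon spectrum determines what they cost. The worst-case horizon dependence of [6] arises when a constant fraction of those directions can be slow.

Several questions remain. Our sample size conditions contain a logarithm that those of [6] do not, and we do not know whether it is needed in (12). The spectral rate uses the conditional noise level $\sigma_\infty$ and needs a larger sample than Theorem 1(a). Its exact threshold, and its analogue under a bound on $\sigma$ alone, are open. Finally, our lower bounds are worst-case over problems with given spectra. A theory for individual instances would also have to account for the alignment between the kernel and the chain.

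## Appendix A. Technical results for Theorem 1

### A.1 Concentration inequalities

We use three published results.

**Matrix Bernstein inequality** ([21, Theorem 7.7.1], after [14]). Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|\le U$ and $\sum_i\mathbb EY_i^2\preceq V$. For $t\ge\|V\|^{1/2}+U/3$,
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Ut/3}\Big).$$

**Talagrand's inequality** ([9, Theorem 1.1], in integrated form). For independent centered vectors $Y_i$ in a separable Hilbert space with $\|Y_i\|\le U$, and $p\ge2$,
$$\Big\|\sum_iY_i\Big\|_{L^p}\lesssim\Big\|\sum_iY_i\Big\|_{L^2}+\sqrt p\,\Big\|\sum_i\mathbb E[Y_i\otimes Y_i]\Big\|^{1/2}+pU.$$

**Pinelis's inequality** ([18, Theorem 4.1]). For martingale differences $\xi_i$ in a separable Hilbert space, and $p\ge2$,
$$\Big\|\sum_i\xi_i\Big\|_{L^p}\lesssim\sqrt p\,\Big\|\sum_i\mathbb E_{i-1}\|\xi_i\|^2\Big\|_{L^{p/2}}^{1/2}+p\Big(\sum_i\mathbb E\|\xi_i\|^p\Big)^{1/p}.$$

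### A.2 Proof of Lemma 1

Consider the two random operators

$$S_\lambda^{-1/2}\Big\{(1-\gamma)\Phi_X^{\otimes2}+\frac\gamma2(\Phi_X-\Phi_{X'})^{\otimes2}\Big\}S_\lambda^{-1/2}\qquad\text{and}\qquad\Sigma_\lambda^{-1/2}\,\Phi_X^{\otimes2}\,\Sigma_\lambda^{-1/2}.$$

By (7) and (13), each is an operator $Z\succeq0$ with $\operatorname{tr}Z\le2L$ and $\mathbb EZ\preceq I$. It suffices to show that $N$ independent copies of such an operator satisfy

$$\mathbb P\Big(\Big\|\sum_i(Z_i-\mathbb EZ)\Big\|>N/2\Big)\le24Le^{-N/(35L)}.$$

We may assume $N\ge35L$, since otherwise the bound exceeds one. We may also assume finite dimension: compressions to an increasing dense sequence of finite-dimensional subspaces inherit the hypotheses, and their norms increase to the full norm.

Take $U=2L$ and $V=2LN(\mathbb EZ+w\otimes w)$ for any unit vector $w$. This is admissible because $Z^2\preceq2LZ$. We have $2LN\le\|V\|\le4LN$ and $\operatorname{tr}V/\|V\|\le3L$. The matrix Bernstein inequality with $t=N/2$ gives the claim. ∎

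### A.3 Proof of Lemma 2

(i) The first two bounds follow from $M^{-1}\preceq2S_\lambda^{-1}$ and (13). For $f=M^{-1/2}z$, stationarity gives

$$\mathbb E\langle v,z\rangle^2=(1+\gamma^2)\|f\|_\pi^2-2\gamma\,\mathbb E[f(X)f(X')]\le2\rho^2(f)\le4\|z\|^2.$$

Since $M\succeq\lambda I$, it follows that $\|Bz\|\le(\sqrt{8L}+1)\|z\|\le4\sqrt L\,\|z\|$. Also $\langle z,Bz\rangle=\langle f,S_\lambda f\rangle\ge\frac23\|z\|^2$. For $a\le1/(192L)$ we obtain

$$\|I-4aB\|^2\le1-\tfrac{16}3a+256La^2\le1-4a\le(1-a)^4.$$

(ii) By (13), $\|u\|^2\le2H\langle\Phi_X,(\Sigma+\delta^2I)^{-1}\Phi_X\rangle$. This inner product is at most $\kappa^2D$ and has mean at most $D$, which gives the first claim.

The second claim follows from $\Sigma\preceq2\hat\Sigma_\lambda$. For the third, $\hat\Pi$ commutes with $\hat\Sigma_\lambda$, so $\hat\Pi\Sigma\hat\Pi\preceq2\hat\Pi\hat\Sigma_\lambda\hat\Pi\preceq2\hat\Sigma_\lambda$. For the fourth, with $f=M^{-1/2}z\ne0$,

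$$\frac{\langle z,Qz\rangle}{\|z\|^2}\le3\,\frac{\|f\|_\pi^2+\lambda\|f\|^2}{\rho^2(f)+\lambda\|f\|^2}\le3H.\tag{21}$$

(iii) With $f=g^*-\hat\Pi g^*$, we have
$$\|f\|_\pi^2\le2\langle f,\hat\Sigma_\lambda f\rangle\le2(2\delta^2+\lambda)R^2\le6R^2\delta^2.$$

If the $j$-th eigenvalue of $\hat\Sigma$ exceeds $2\delta^2$, then $\frac32(\mu_j+\lambda)>2\delta^2+\lambda$, so $\mu_j>\delta^2$. Thus $\hat d\le d$.

Now let $j\le d$, so that $j\le\dim L^2(\pi)$ and $h_j\ge1/2$. Every $j$-dimensional subspace of $\mathbb H$ contains a nonzero $f$ with $\|f\|_\pi^2\le h_j\rho^2(f)$. Indeed, either it contains a nonzero function vanishing $\pi$-almost everywhere, or it embeds in $L^2(\pi)$ and (9) applies. The first inequality in (21) then gives $\hat h_j\le3\max\{h_j,1\}\le6h_j$. ∎

### A.4 Proof of Lemma 3

We first record two facts that are also used for Lemma 4.

**Weights.** Put $\Lambda_{s,t}=\prod_{i=s+1}^t(1-a_i)$ and $w_{s,t}=a_s\Lambda_{s,t}$. Since $a_t\le\ell/N$, the hypothesis makes $pLa_t$ smaller than any prescribed universal constant. The step sizes satisfy $1/a_i\le1+1/a_{i-1}$, that is, $a_{i-1}(1-a_i)\le a_i$. Lemma 2(i) and telescoping give

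$$\|\Gamma_{s,t}\|\le\Lambda_{s,t}^2,\qquad w_{s,t}\le a_t,\qquad\sum_{s=1}^tw_{s,t}\le1.\tag{22}$$

**A trace bound.** Let $\Omega$ be trace class with $0\preceq\Omega\preceq cQ$, and let $\Gamma$ be bounded. Then

$$\operatorname{tr}(G\,\Gamma\Omega\Gamma^*G^*)\le2c\,\|\Gamma\|^2\,\hat{\mathsf V}(\delta).\tag{23}$$

Indeed, the $j$-th eigenvalue of $G^*G$ is at most $2\hat h_j$, and it vanishes for $j>\hat d$. The $j$-th eigenvalue of $\Gamma\Omega\Gamma^*$ equals that of $\Omega^{1/2}\Gamma^*\Gamma\Omega^{1/2}$, so it is at most $c\|\Gamma\|^2\hat h_j$. Von Neumann's trace inequality gives (23). This step is the reason no alignment between kernel and chain is needed.

**Proof of (16).** The covariance $\Omega$ of $\nu u$ satisfies $\Omega\preceq2\sigma_\infty^2Q$ and $\operatorname{tr}\Omega\le2H\zeta^2D$.

For a fixed bounded operator $A$, the vector $Ay_t$ is a sum of independent centered terms. By (22), each term has norm $\lesssim a_t\|A\|\sqrt L\,bR$. The total covariance has norm $\lesssim a_t\|A\|^2H\sigma_\infty^2$ and trace $\lesssim a_t\|A\|^2H\zeta^2D$. Talagrand's inequality and $pLa_t\le1$ give

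$$\|Ay_t\|_{L^p}^2\lesssim\mathbb E\|Ay_t\|^2+a_t\|A\|^2\beta_p\lesssim a_t\|A\|^2\,(H\zeta^2D+\beta_p).\tag{24}$$

For $p=2$ the first inequality is trivial. By (22) and (23), we also have $\mathbb E\|Gy_t\|^2\lesssim a_t\sigma_\infty^2\hat{\mathsf V}(\delta)$. Taking $A=G$ and $t=2N$, for which $a_t=1/N$, proves (16).

**Proof of (17).** Put $\varsigma^2=H\zeta^2D+\beta_p$. By (24), $\|y_t\|_{L^p}\le C\varsigma\sqrt{a_t}$ for a universal $C$. Define

$$m_t=2\big\{\Lambda_{0,t}\|z_0\|+4\|q\|+C\varsigma\sqrt{a_t}\big\}.$$

By (15) and (22), $\|z_t-e_t\|_{L^p}\le m_t/2$. We show by induction that $\|z_t\|_{L^p}\le m_t$. The case $t=0$ is clear, so assume the claim for all indices below $t$.

By (22), $\Lambda_{s,t}m_s\le m_t$ for $0\le s\le t$. Since $\Lambda_{s,t}\le2\Lambda_{s-1,t}$, it follows that

$$a_s\|\Gamma_{s,t}\|\,m_{s-1}\le2w_{s,t}\,m_t.$$

Lemma 2(i) gives $\|\Xi_s\|\le8L$ and $\mathbb E\|\Xi_sz\|^2\le8L\|z\|^2$ for fixed $z$. Hence $\mathbb E\|\Xi_sz\|^p\le(8L)^{p-1}\|z\|^p$.

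The summands $\xi_s$ of $e_t$ are martingale differences. The preceding bounds, Minkowski's inequality and (22) yield

$$\Big\|\sum_s\mathbb E_{s-1}\|\xi_s\|^2\Big\|_{L^{p/2}}\le512\,La_tm_t^2,\qquad\sum_s\mathbb E\|\xi_s\|^p\le(8m_t)^p(8La_t)^{p-1}.$$

Moreover, $p(La_t)^{1-1/p}=p^{1/p}(pLa_t)^{1-1/p}\le2\sqrt{pLa_t}$. Pinelis's inequality therefore gives

$$\|e_t\|_{L^p}\lesssim\sqrt{pLa_t}\;m_t.\tag{25}$$

Under the hypothesis of the lemma this is at most $m_t/2$, which completes the induction.

Finally, $\Lambda_{0,2N}\le e^{-\ell}\le\lambda/b^2$, $\ \|z_0\|^2\le\frac92b^2R^2$, and $\|q\|^2\le\lambda R^2$. So at $t=2N$ the two deterministic terms in (15) have norm $\lesssim\sqrt\lambda R$, and $m_{2N}\lesssim\sqrt\lambda R+\varsigma/\sqrt N$. Substituting into (25) proves (17). ∎

### A.5 Proof of Lemma 4

Write $z_t=z_t'+z_t''$. Here $z_t'$ solves (14) with $\nu_t$ replaced by zero and $z_0'=z_0$, while $z_t''$ solves (14) with $q$ replaced by zero and $z_0''=0$.

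The proof of (17) with $p=2$ and $\varsigma=0$ gives $\mathbb E\|z_{2N}'\|^2\lesssim\lambda R^2$. Hence $\mathbb E\|Gz_{2N}'\|^2\lesssim R^2\delta^2$.

The vector $z_t''$ is centered. By orthogonality of martingale differences, its covariance is

$$C_t=16\sum_{s=1}^ta_s^2\,\Gamma_{s,t}\Omega_s\Gamma_{s,t}^*,$$

where $\Omega_s$ is the covariance of $\nu_su_s+\Xi_sz_{s-1}''$. This last vector is the conditionally centered version of $(\nu_s-\langle v_s,z_{s-1}''\rangle)u_s$. Since $z_{s-1}''$ is centered and independent of the $s$-th pair,

$$\Omega_s\preceq\mathbb E\big[(\nu^2+\langle v,C_{s-1}v\rangle)\,u\otimes u\big]\preceq2\big(\sigma_\infty^2+8L\|C_{s-1}\|\big)Q.$$

We claim that $8L\|C_t\|\le\sigma_\infty^2$ for all $t$. This holds at $t=0$. If it holds for all indices below $t$, then $\Omega_s\preceq4\sigma_\infty^2Q$ for $s\le t$, and (22) gives $\|C_t\|\le192\,Ha_t\sigma_\infty^2$. The claim follows because $HLa_t\le HL\ell/N$ is small.

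Thus $\Omega_s\preceq4\sigma_\infty^2Q$ for every $s$. By (22) and (23),
$$\mathbb E\|Gz_{2N}''\|^2=\operatorname{tr}(GC_{2N}G^*)\le128\,\sigma_\infty^2\hat{\mathsf V}(\delta)/N.\qquad∎$$

## Appendix B. Proof of Proposition 1

**The instance.** Let $K=\lceil(Hn)^{1/(2\alpha+1)}\rceil$ and $J=\lceil KH^{-1/(2\alpha)}\rceil$. For large $n$ we have $2\le J\le K$. Put $\mu_j=j^{-2\alpha}$ for $j\le K$. Then $\mu_J\le H\mu_K$ and $\mu_J=(1+o(1))K/n$.

On $[0,1)$, let the next state be uniform and independent of the current one, so that $h_j=1$ for $j\ge2$. Let $\phi_1,\dots,\phi_K$ be distinct Walsh functions with $\phi_J\equiv1$. Take

$$\mathcal K(x,\tilde x)=\sum_{j\le K}\mu_j\phi_j(x)\phi_j(\tilde x),\qquad b^2=\sum_{j\ge1}j^{-2\alpha},\qquad r=\phi_1+\frac{\sqrt{\mu_J}}{\gamma H}.$$

Then $g^*=\sqrt{\mu_J}\,\phi_J$ has unit norm, and $\nu(x,x')=\gamma\phi_1(x')$. Condition (3) holds with $R=3$ for large $n$.

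**The LSTD equation.** Identify functions with their coefficient vectors in the basis $\phi=(\phi_j)_{j\le K}$. Define

$$\hat T=\frac1n\sum_i\phi(x_i)\big(\phi(x_i)-\gamma\phi(x_i')\big)^\top,\qquad\xi=\frac\gamma n\sum_i\phi(x_i)\,\phi_1(x_i').$$

The mean $T=\mathbb E\hat T$ is diagonal, with entry $1/H$ at index $J$ and 1 elsewhere. Since $\alpha>1/2$, we have $\mathbb E\|\hat T-T\|_F^2\le4K^2/n\to0$.

Put $T(\lambda)=T+\lambda\operatorname{diag}(1/\mu_j)$. The error $\Delta=\theta-\theta^*$ of any LSTD solution satisfies

$$T(\lambda)\Delta+(\hat T-T)\Delta=\xi-\lambda g^*/\mu_J.$$

Since $\|T(\lambda)^{-1}\|\le H$, this implies

$$\big(1+H\|\hat T-T\|_F\big)\|\Delta\|_2\ge\big\|T(\lambda)^{-1}(\xi-\lambda g^*/\mu_J)\big\|_2.$$

If $\lambda\le\mu_K$, the right side is at least $\frac12(\sum_{j\ne J}\xi_j^2)^{1/2}$. If $\lambda>\mu_K$, then $\lambda/\mu_J\ge1/H$, and coordinate $J$ shows that the right side is at least $\frac12\sqrt{\mu_J}-H|\xi_J|$. Neither bound depends on $\lambda$.

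**Conclusion.** Expanding the squares and using orthonormality shows that the variables $\xi_j^2$ are uncorrelated, with mean $\gamma^2/n$ and variance at most $2/n^2$. Hence

$$\sum_{j\ne J}\xi_j^2=(1+o_P(1))\,\frac{\gamma^2K}{n},\qquad H|\xi_J|=o_P\big(\sqrt{K/n}\big).$$

Since $\gamma\ge1/2$, with probability tending to one we have $\|\Delta\|_2^2\ge K/(20n)$ simultaneously for all $\lambda>0$. As $\|\Delta\|_2=\|\theta-\theta^*\|_\pi$, this is the claimed bound. ∎
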